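# Measuring the Distance of a QAP from Linearizability by the Reformulation-Linearization Technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the quadratic assignment problem (QAP) is *linearizable* if its objective agrees with an affine function at every permutation. Waddell and Adams proved that this happens exactly when a weakened level-1 reformulation-linearization-technique (RLT) relaxation is bounded. We extend their theorem to a sharp inequality for all instances of size $n\ge4$. Let $\delta$ be the uniform distance of the objective from the affine functions. A linear program built from the level-1 RLT form has a value $\omega_1$ that vanishes exactly when the weakened relaxation is bounded. We prove
$$\delta\le\omega_1\le O\!\left(\frac{n\log\log n}{\log n}\right)\delta,$$
and show that this order is best possible for that program. For Koopmans-Beckmann instances with arbitrary real data, the best possible order is $\sqrt n$. For general instances at level $r$, $1\le r<n$, the worst-case factor lies between constant multiples of $n\log\log n/(r\log n)$ and $n\log(r\log n)/(r\log n)$. These bounds have the same order whenever $r$ is at most a fixed power of $\log n$.

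**Key Words:** quadratic assignment problem, linearizable, RLT, stability, integrality gap

## 1 Introduction

With $n$ facilities and $n$ locations, the quadratic assignment problem (QAP) is

$$\text{P: minimize}\Big\{F(\boldsymbol x)=\sum_{i,j}c_{ij}x_{ij}+\sum_{i\ne k}\sum_{j\ne l}C_{ijkl}x_{ij}x_{kl}\;:\;\boldsymbol x\in\boldsymbol X,\ \boldsymbol x\text{ binary}\Big\},$$

where $\boldsymbol X$ is the set of doubly stochastic $n\times n$ matrices. The coefficients are arbitrary real numbers, and $n\ge4$ throughout. An instance has *Koopmans-Beckmann form* if $C_{ijkl}=A_{ik}B_{jl}$. Define the *distance from linearizability* by

$$\delta=\min_{\ell\text{ affine}}\ \max_{\boldsymbol x\in\boldsymbol X,\ \boldsymbol x\text{ binary}}|F(\boldsymbol x)-\ell(\boldsymbol x)|. \tag{1}$$

The instance is *linearizable* when $\delta=0$, in which case it reduces to a linear assignment problem.

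The case $\delta=0$ is well understood. The paper [13] recognizes it in $O(n^4)$ time, and [7] studies its combinatorial structure for Koopmans-Beckmann forms. The paper [2] shows that $\delta=0$ if the level-1 RLT relaxation of [1] stays bounded when nonnegativity of the product variables is dropped. The main theorem of Waddell and Adams [21] adds the converse. Their proof shows that the RLT equations describe the affine hull of the QAP polytope, a hull also studied in [12, 15]. The work [20] extends the affine-hull viewpoint to other quadratic problems, and [17] determines the equations of every degree that hold on permutation matrices.

These results give no estimate for an instance that is only close to linearizable. The nearest quantitative results concern other settings.

- For maximization with nonnegative symmetric Koopmans-Beckmann data, [14] bounds the ratio of the level-1 value to the optimum by $O(\sqrt n)$. That ratio changes when an affine function is added to the objective, and it does not control $\delta$.
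- For bilinear functions on a box, [6] shows that the worst-case ratio of the McCormick gap to the convex hull gap has order $\sqrt n$.
- For two-player games with $n$ questions and $n$ answers, where there are no assignment constraints, [4] places the largest ratio of non-signalling to classical values between the orders $n/\log n$ and $n$.

Our contribution is a quantitative form of the theorem of [21]. For each RLT level $r$ we define a number $\omega_r$ by a linear program, of polynomial size when $r$ is fixed. The boundedness condition of [21] is equivalent to $\omega_1=0$, so their theorem reads "$\delta=0$ if and only if $\omega_1=0$." We prove $\delta\le\omega_r\le K\delta$ for every instance, with the following estimates for the smallest valid factor $K$.

| Instances | Level | Smallest valid factor |
|---|---|---|
| all | $1$ | $\Theta(n\log\log n/\log n)$ |
| Koopmans-Beckmann | $1$ | $\Theta(\sqrt n)$ |
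| all | $1\le r<n$ | $\Omega\big(\frac{n\log\log n}{r\log n}\big)$ and $O\big(\frac{n\log(r\log n)}{r\log n}\big)$ |

Consequently the error of the RLT bound is controlled by $\delta$, $n$ and $r$ alone, however large the linearizable part of the objective is.

Our approach is to express the quadratic part of $F$ through second differences over permutations, and then to bound the resulting bilinear form by randomized rounding. Several ingredients are borrowed. The random splitting of facilities and locations, and the separation of heavy from light terms, follow [14]. Khintchine's inequality is used as in [6]. The conditioning step adapts correlation rounding [5, 16], and the logarithmic gain comes from a change of measure in the spirit of soft covering [22]. The random instances used for sharpness are relatives of those in [4, 6].

Section 2 defines $\omega_r$ and gives a roadmap. Section 3 constructs and estimates the bilinear form. Section 4 proves the upper and lower bounds, with one construction placed in the Appendix. Section 5 lists open questions.

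## 2 RLT Forms and Roadmap for Bounding the Distance

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. Logarithms are natural, and $(n)_t=n(n-1)\cdots(n-t+1)$.

### 2.1 Level-$r$ RLT Form

A *cell* is a pair $e=(i,j)$, a *line* is a row or a column, and a *matching* is a set of cells no two of which share a line. For $1\le r<n$, the level-$r$ RLT relaxation [19] has a variable $Y_S$ for each set $S$ of at most $r+1$ cells, with $Y_S=0$ unless $S$ is a matching. Its constraints are

$$Y_\emptyset=1,\qquad Y\ge0,\qquad \sum_{e\in\Gamma}Y_{S\cup\{e\}}=Y_S\quad\text{for all lines }\Gamma\text{ and all }|S|\le r. \tag{2}$$

Put $x_e=Y_{\{e\}}$, put $y_{ef}=Y_{\{e,f\}}$ for $e\ne f$, and put $y_{ee}=0$. Let $R_r$ be the polytope of pairs $(\boldsymbol x,\boldsymbol y)$ so obtained. Then $R_r\subseteq R_1$, and $R_1$ is the continuous relaxation of Problem RLT1 of [21].

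Each $R_r$ contains the points defined by the permutations. It therefore contains their average $(\bar{\boldsymbol x},\bar{\boldsymbol y})$, where $\bar x_e=1/n$ and $\bar y_{ef}=1/(n)_2$ for cells sharing no line.

The objective extends linearly as $F(\boldsymbol x,\boldsymbol y)=\langle c,\boldsymbol x\rangle+\langle C,\boldsymbol y\rangle$. Since $\boldsymbol y$ is symmetric, we may average $C_{ef}$ with $C_{fe}$, and so we assume that they are equal. Define

$$\omega_r=\tfrac12\max\{\langle C,\boldsymbol y-\boldsymbol y'\rangle:(\boldsymbol x,\boldsymbol y)\in R_r,\ (\boldsymbol x,\boldsymbol y')\in R_r\}. \tag{3}$$

Let $Z$ be the space of arrays $z_{ijkl}=z_{klij}$ that vanish when $i=k$ or $j=l$ and that sum to zero over each single index. Every difference $\boldsymbol y-\boldsymbol y'$ in (3) lies in $Z$.

**Proposition 2.1.** *We have*
$$\omega_r=\min_{\ell\text{ affine}}\ \max_{(\boldsymbol x,\boldsymbol y)\in R_r}|F(\boldsymbol x,\boldsymbol y)-\ell(\boldsymbol x)|\ \ge\ \delta. \tag{4}$$
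*Moreover, $\omega_1=0$ if and only if the level-1 relaxation without the restrictions $\boldsymbol y\ge\boldsymbol 0$ is bounded.*

*Proof.* Write (3) with two copies $\boldsymbol x,\boldsymbol x'$ and dualize the equation $\boldsymbol x=\boldsymbol x'$. Linear programming duality shows that $2\omega_r$ is the minimum, over linear $\ell$, of the length of the range of $F-\ell$ on $R_r$. Centering that range with a constant gives the equality in (4). The inequality holds because $R_r$ contains the permutations.

The weakened relaxation has recession cone $\{\boldsymbol 0\}\times Z$, so it is bounded exactly when $C$ is orthogonal to $Z$. This orthogonality implies $\omega_1=0$. Conversely, for each $z\in Z$ the point $(\bar{\boldsymbol x},\bar{\boldsymbol y}+tz)$ lies in $R_1$ for small $|t|$. Hence $\omega_1=0$ implies $\langle C,z\rangle=0$. □

### 2.2 Roadmap

It remains to bound $\omega_r$ from above. Section 3.1 constructs a random bilinear form $D$ on two disjoint boards. Its value on any pair of matchings is at most $2\delta$ in absolute value, and its average determines $C$ on $Z$. The task then becomes to bound $D$ at a point of $R_r$.

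Section 3.2 handles arrays $y$ that are dominated by a multiple of a product, and arrays of small total mass. These two estimates suffice for Koopmans-Beckmann forms. Section 3.3 supplies the logarithmic gain needed for general instances.

## 3 Construction and Estimation of a Bilinear Form

### 3.1 Reduction to Two Disjoint Boards

Let $m=\lfloor n/4\rfloor$. A *frame* consists of four disjoint $m$-sets of facilities $I_1,I_1',I_2,I_2'$ and four disjoint $m$-sets of locations $J_1,J_1',J_2,J_2'$. For $s=1,2$, let $E_s=I_s\times J_s$. Let $\mathcal P_s$ be the set of nonnegative matrices on $E_s$ with all line sums at most 1.

With $\varepsilon_i$ denoting a unit vector, put
$$g_i=\varepsilon_i-\frac1m\sum_{i'\in I_s'}\varepsilon_{i'}\quad(i\in I_s),\qquad \tilde g_j=\varepsilon_j-\frac1m\sum_{j'\in J_s'}\varepsilon_{j'}\quad(j\in J_s).$$
For $e=(i,j)\in E_1$ and $f=(k,l)\in E_2$, define
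$$D_{ef}=\langle C,\ g_i\otimes\tilde g_j\otimes g_k\otimes\tilde g_l\rangle .$$
In Sections 3 and 4.1, $e$ ranges over $E_1$ and $f$ over $E_2$. We write
$$D(y)=\sum_{e,f}D_{ef}y_{ef},\qquad |D|(y)=\sum_{e,f}|D_{ef}|y_{ef},\qquad \|D\|=\max_{|p|\in\mathcal P_1,\ |q|\in\mathcal P_2}\sum_{e,f}D_{ef}p_eq_f,$$
where absolute values of matrices are taken entrywise.

**Lemma 3.1.** *For every frame, $\|D\|\le2\delta$.*

*Proof.* By integrality of the bipartite matching polytope, we may assume that $p$ and $q$ have entries in $\{0,\pm1\}$ and are supported on matchings. Choose four independent uniform bijections $I_s\to I_s'$ and $J_s\to J_s'$, each denoted by a prime. Then
$$\sum_{(i,j)\in E_1}p_{ij}(\varepsilon_i-\varepsilon_{i'})\otimes(\varepsilon_j-\varepsilon_{j'})=\mathbf 1_S-\mathbf 1_{S'}$$
for two matchings $S,S'$ that cover the same lines. In the same way $q$ gives matchings $T,T'$, on lines disjoint from those of $S$.

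Complete the four unions to permutations using one fixed matching on the remaining lines. Then
$$F(S\cup T)-F(S\cup T')-F(S'\cup T)+F(S'\cup T')=2\langle C,(\mathbf 1_S-\mathbf 1_{S'})\otimes(\mathbf 1_T-\mathbf 1_{T'})\rangle .$$
Affine functions cancel on the left, so the left side is at most $4\delta$. The right side has expectation $2\sum D_{ef}p_eq_f$. □

**Lemma 3.2.** *We have $\omega_r\lesssim\delta+\max|D(\boldsymbol y)|$, where the maximum is over all frames and all $(\boldsymbol x,\boldsymbol y)\in R_r$.*

*Proof.* Choose the frame uniformly at random. Let $w$ be an $n\times n$ matrix with zero diagonal and zero line sums, and put
$$Tw=\mathbb E\sum_{i\in I_1,\,k\in I_2}w_{ik}\,g_i\otimes g_k.$$
The diagonal of $Tw$ is zero. For $u\ne v$, expanding $g_i\otimes g_k$ gives
$$(Tw)_{uv}=m^2\left[\frac{w_{uv}}{(n)_2}-\frac{\sum_{i\ne u,v}w_{iv}+\sum_{k\ne u,v}w_{uk}}{(n)_3}+\frac{\sum_{i,k\notin\{u,v\}}w_{ik}}{(n)_4}\right].$$
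The three sums equal $-w_{uv}$, $-w_{uv}$ and $w_{uv}+w_{vu}$. Hence $Tw=\alpha(w+\beta w^{\mathsf T})$, where
$$\beta=\frac1{n^2-3n+1}\le\frac15,\qquad \alpha=\frac{m^2(n^2-3n+1)}{(n)_4}\ge\frac1{49}.$$

For $z\in Z$, define $z^*\in Z$ by $z^*_{ijkl}=z_{kjil}=z_{ilkj}$. Apply the formula for $T$ to the facility indices and then to the location indices. This yields
$$\mathbb E\,D(z)=\alpha^2\big[(1+\beta^2)\langle C,z\rangle+2\beta\langle C,z^*\rangle\big].$$
The same identity holds with $z$ and $z^*$ exchanged. Solving the two equations gives
$$\langle C,z\rangle=\frac{(1+\beta^2)\,\mathbb E D(z)-2\beta\,\mathbb E D(z^*)}{\alpha^2(1-\beta^2)^2}. \tag{5}$$

Take $z=\boldsymbol y-\boldsymbol y'$ as in (3). Then $\|z^*\|_1\le2n^2$, and every entry of $D$ has absolute value at most $2\delta$ by Lemma 3.1. Thus $\beta|D(z^*)|\lesssim\delta$, and the lemma follows. □

### 3.2 Two Rounding Estimates

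Fix a frame. Call $(a,b,y)$ *admissible* if $a\in\mathcal P_1$, $b\in\mathcal P_2$, and $y$ is an array on $E_1\times E_2$ with
$$y(e,\cdot)\in a_e\mathcal P_2\ \text{ for all }e,\qquad y(\cdot,f)\in b_f\mathcal P_1\ \text{ for all }f.$$
By (2), restricting a point of $R_1$ gives an admissible triple. Admissibility is preserved when entries of $y$ are decreased toward zero. It is also preserved by *padding*, which replaces $(a,b,y)$ by $\frac12(a+\frac1m,\ b+\frac1m,\ y)$.

We use two observations. First, for every matching $S\subseteq E_1$ and every $q\in\mathcal P_2$,
$$\sum_fq_f\Big(\sum_{e\in S}D_{ef}^2\Big)^{1/2}\le2\|D\|. \tag{6}$$
Indeed, $\sum_fq_f|\sum_{e\in S}\sigma_eD_{ef}|\le\|D\|$ for all signs $\sigma_e$. Averaging over the signs and applying Khintchine's inequality gives (6).

Second, let $a\in\mathcal P_1$, and let $\Omega$ contain each $e$ independently with probability at most $a_e/8$. Let $S(\Omega)$ be the matching of those cells of $\Omega$ that share no line with another cell of $\Omega$. A union bound gives
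$$\Pr(e\notin S(\Omega)\mid e\in\Omega)\le\tfrac14. \tag{7}$$

**Lemma 3.3.** *Let $a\in\mathcal P_1$, $b\in\mathcal P_2$ and $u_{ef}\in[0,1]$, with $\sum_ea_eu_{ef}^2\le1$ for every $f$. Then*
$$\sum_{e,f}a_eb_fu_{ef}|D_{ef}|\lesssim\|D\|. \tag{8}$$
*In particular, if $(a,b,y)$ is admissible and $y_{ef}\le\Lambda a_eb_f$ for all $e,f$, where $0<\Lambda\le m$, then $|D|(y)\lesssim\sqrt{m\Lambda}\,\|D\|$.*

*Proof.* Sample $\Omega$ with probabilities $a_e/8$, and put $S=S(\Omega)$. Let $G_f$ be the event $\sum_{e\in\Omega}u_{ef}^2\le2$. By (7) and Markov's inequality,
$$\Pr(e\in S\text{ and }G_f)\ge\frac{a_e}8\Big(1-\frac14-\frac18\Big)\ge\frac{a_e}{16}.$$
On $G_f$, the Cauchy-Schwarz inequality gives $\sum_{e\in S}u_{ef}|D_{ef}|\le(2\sum_{e\in S}D_{ef}^2)^{1/2}$. Multiply by $b_f\mathbf 1_{G_f}$, sum over $f$, and take expectations. Then (6) gives (8).

For the last statement take $u_{ef}=y_{ef}/(a_eb_f\sqrt{m\Lambda})$, with $0/0=0$. Then $u_{ef}\le1$. Since $\sum_ey_{ef}\le mb_f$, we also have $\sum_ea_eu_{ef}^2\le1$. □

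**Lemma 3.4.** *Let $(a,b,y)$ be admissible, with $\sum_ey_{ef}\le\Delta b_f$ for all $f$, where $\Delta\ge1$. Then $|D|(y)\lesssim\Delta\|D\|$.*

*Proof.* Sample $\Omega$ with probabilities $a_e/(8\Delta)$, and put $v_f=\sum_{e\in\Omega}y_{ef}/a_e$. Each line sum of $v$ has mean at most $1/8$, and a single cell $e$ contributes at most 1 to it.

Let $G_f$ be the event that both lines through $f$ have $v$-sum at most 2, and put $q_f=\frac12v_f\mathbf 1_{G_f}$. Then $q\in\mathcal P_2$, so (6) gives
$$\frac12\sum_f\mathbf 1_{G_f}\sum_{e\in S(\Omega)}\frac{y_{ef}}{a_e}|D_{ef}|\le2\|D\|.$$
Given $e\in\Omega$, the events $e\in S(\Omega)$ and $G_f$ both hold with probability at least $1-\frac14-\frac28=\frac12$. Taking expectations gives $|D|(y)\le64\Delta\|D\|$. □

### 3.3 A Logarithmic Gain

Put
$$U(n,r)=\frac{n\log(r\log n)}{r\log n}.$$
Note that $U(n,r)\gtrsim1$ for $n\ge4$ and $1\le r<n$.

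We use Finner's inequality [8] in the following form. Let the variables $\xi_e$ be independent, and let $\chi_f\ge0$ depend only on $(\xi_e)_{e\in N_f}$. If $\lambda_f\ge0$ and $\sum_{f:\,e\in N_f}\lambda_f\le1$ for every $e$, then
$$\mathbb E\prod_f\chi_f^{\lambda_f}\le\prod_f(\mathbb E\chi_f)^{\lambda_f}. \tag{9}$$
The concentration estimate that we draw from it is of the read-$k$ type [9].

**Lemma 3.5.** *Let $m$ exceed a suitable absolute constant, and let $1\le r\le m^{1/10}$. Suppose that $(a,b,y)$ is admissible, that all $a_e,b_f\ge1/(2m)$, and that $\sum_ey_{ef}\le(3m/r)b_f$ for all $f$. Then $|D|(y)\lesssim U(m,r)\|D\|$.*

*Proof.* By Lemma 3.3, the entries with $y_{ef}\le\sqrt m\,a_eb_f$ contribute $O(m^{3/4})\|D\|$, which is within the stated bound. Set these entries to zero. For every $e$ and every line $\Gamma$ of $E_2$, we now have
$$\sum_{f\in\Gamma:\ y_{ef}>0}\sqrt m\,b_f\le\sum_{f\in\Gamma}\frac{y_{ef}}{a_e}\le1. \tag{10}$$

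Define
$$\Delta=\frac{3m}r,\qquad L=\frac{\log m}{64\log(r\log m)},\qquad t_{ef}=\frac L\Delta\cdot\frac{y_{ef}}{b_f},\qquad H=\log(1+32Lr).$$
Then $\sum_et_{ef}\le L$. Also $t_{ef}\le Lr\,a_e$, since $y_{ef}\le a_e$ and $b_f\ge1/(2m)$. For large $m$, each line sum of $t(\cdot,f)$ is at most $L/\Delta\le1/16$, and
$$H\le\tfrac18\log m,\qquad L(2+H)\le\tfrac1{32}\log m. \tag{11}$$

Let the $\xi_e$ be independent, equal to $1$ and to $-1$ with probability $a_e/32$ each, and equal to $0$ otherwise. Put $p_e=\xi_e$ if $\xi$ vanishes on all other cells in the two lines through $e$, and put $p_e=0$ otherwise. Thus $|p|\in\mathcal P_1$.

For each $f$, define a second product measure $\Pr_f$ by moving probability $t_{ef}$ from $\xi_e=0$ to $\xi_e=\operatorname{sgn}D_{ef}$, where $\operatorname{sgn}0=1$. Let $\psi_f$ be its density with respect to the original measure. Let $G_f$ be the event
$$\sum_{e:\ \xi_e\ne0}\log(1+32t_{ef}/a_e)\le\tfrac14\log m. \tag{12}$$
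Put $h_f=\psi_f\mathbf 1_{G_f}$ and $q_f=b_fh_f$. The left side of (12) is at least $\log\psi_f$. Hence $0\le h_f\le m^{1/4}$ and $\mathbb Eh_f\le1$. Moreover, $h_f$ depends only on those $\xi_e$ with $y_{ef}>0$.

We estimate $\mathbb E\sum D_{ef}p_eq_f$ from both sides.

1. *From below.* Both $G_f$ and the rule for deleting cells depend only on $|\xi|$. Therefore
$$\mathbb E[p_eh_f]=\operatorname{sgn}(D_{ef})\,t_{ef}\,\Pr\nolimits_f(G_f\text{ and }p_e\ne0\mid\xi_e\ne0).$$
Under $\Pr_f$, the sum in (12) has mean at most
$$\sum_e\Big(\frac{a_e}{16}+t_{ef}\Big)\log\Big(1+\frac{32t_{ef}}{a_e}\Big)\le L(2+H).$$
Its term for any one cell is at most $H$. Markov's inequality for the other terms, together with (11), shows that $G_f$ fails with conditional probability at most $1/4$. The cell $e$ is deleted with conditional probability at most $2(\frac1{16}+\frac1{16})=\frac14$. Thus
$$\mathbb E\sum_{e,f}D_{ef}p_eq_f\ge\frac L{2\Delta}\,|D|(y).$$

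2. *From above.* Let $q(\Gamma)$ be the sum of $q$ on a line $\Gamma$. Apply (9) to the cells $f\in\Gamma$, with $\chi_f=\exp(m^{-1/4}h_f)$ and $\lambda_f=\sqrt m\,b_f$, as (10) permits. Since $\exp(u)\le1+2u$ on $[0,1]$, we obtain
$$\mathbb E\exp\big(m^{1/4}q(\Gamma)\big)\le\exp(2m^{1/4}).$$
There are $2m$ lines, so Jensen's inequality gives
$$\mathbb E\max_\Gamma q(\Gamma)\le2+m^{-1/4}\log(2m)\le3$$
for large $m$. The definition of $\|D\|$ now gives $\mathbb E\sum D_{ef}p_eq_f\le3\|D\|$.

Together the two estimates give $|D|(y)\le6(\Delta/L)\|D\|\lesssim U(m,r)\|D\|$. □

## 4 Two-Sided Bounds on the Distance from Linearizability

### 4.1 Upper Bounds

**Theorem 4.1.** *For $n\ge4$ and $1\le r<n$, every instance of Problem P satisfies*
$$\delta\le\omega_r\lesssim\frac{n\log(r\log n)}{r\log n}\,\delta .$$

*Proof.* Fix a frame and a solution $Y$ of (2). By Proposition 2.1 and Lemmas 3.1 and 3.2, it suffices to prove $|D(\boldsymbol y)|\lesssim U(n,r)\|D\|$.

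For any set of at most $r$ rows, the numbers $Y_S$ form a probability distribution on the assignments $S$ of those rows. When $Y_S>0$, put $x^S_f=Y_{S\cup\{f\}}/Y_S$, and likewise for every other cell. This matrix is doubly stochastic. When also $|S|\le r-1$, put $y^S_{ef}=Y_{S\cup\{e,f\}}/Y_S$. By (2), the restrictions of $x^S$ and the array $y^S$ form an admissible triple.

Partition $I_1$ into $\lceil m/r\rceil$ blocks of at most $r$ rows. The contribution of a block to $D(\boldsymbol y)$ is
$$\mathbb E\sum_{e\in S\cap E_1}\sum_fD_{ef}x_f^S,$$
where $S$ is the random assignment of that block. Hence $|D(\boldsymbol y)|\le\lceil m/r\rceil\|D\|$. This proves the theorem when $m$ is bounded or $r>m^{1/10}$.

In the remaining case, choose $r$ rows independently and uniformly from $I_1$, and draw their assignment according to $Y$. Let $S_t$ be the assignment of the first $t$ chosen rows. By (2), $\mathbb E\,y^{S_t}_{ef}=y_{ef}$ for $0\le t<r$. Call $(e,f)$ *high at $S$* if
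$$y^S_{ef}>\sqrt m\;x^S_e\,(x^S_f+1/m),$$
and define
$$y^{\rm hi}_{ef}=\frac1r\sum_{t=0}^{r-1}\mathbb E\big[y^{S_t}_{ef}\,\mathbf 1\{(e,f)\text{ is high at }S_t\}\big].$$
Then $0\le y^{\rm hi}\le\boldsymbol y$ on $E_1\times E_2$. For each $S_t$, pad the triple formed by the entries that are not high, and apply Lemma 3.3 with $\Lambda=2\sqrt m$. Averaging gives
$$|D|(\boldsymbol y-y^{\rm hi})\lesssim m^{3/4}\|D\|. \tag{13}$$

Now fix $f$. Given the first $t$ choices, the next cell is $(i,j)$, with $i\in I_1$, with probability $x_{ij}^{S_t}/m$. Thus $M_t=x_f^{S_t}+1/m$ is a martingale with values in $[1/m,2]$. Since $y^S_{ef}=x^S_ex_f^{S\cup\{e\}}$ whenever $x_e^S>0$,
$$\sum_ey^{\rm hi}_{ef}\le\frac mr\sum_{t=0}^{r-1}\mathbb E\big[M_{t+1}\mathbf 1\{M_{t+1}>\sqrt m\,M_t\}\big]. \tag{14}$$

The function $v\log(v/u)-v+u$ is nonnegative for $u,v>0$. It is at least $(\frac12\log m-1)v$ when $v>\sqrt m\,u$. The martingale property gives
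$$\sum_{t=0}^{r-1}\mathbb E\Big[M_{t+1}\log\frac{M_{t+1}}{M_t}-M_{t+1}+M_t\Big]=\mathbb E[M_r\log M_r]-M_0\log M_0\le M_0\log(2m).$$
For large $m$, the right side of (14) is therefore at most $(3m/r)(x_f+1/m)$. After padding, Lemma 3.5 applies to $y^{\rm hi}$ and gives $|D|(y^{\rm hi})\lesssim U(m,r)\|D\|$. Adding (13) completes the proof. □

For Koopmans-Beckmann forms we need one more lemma. Its proof combines sampling with the familiar trace bound on rank (see [3]).

**Lemma 4.2.** *Let $M$ be a real matrix on $E_1$ of rank at most $\rho$, where $\rho\ge1$ is an integer. Put $Q=\sum_e\min(M_e^2,1)$. Then every $w\in\mathcal P_1$ satisfies $\sum_ew_e\min(|M_e|,1)\le\sqrt{8\rho Q}$.*

*Proof.* The matrix $w$ is dominated by a convex combination of permutation matrices. After permuting columns, it therefore suffices to bound $\tau=\sum_id_i$, where $d_i=\min(|M_{ii}|,1)$. Suppose that $\tau^2>8\rho Q$.

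Draw $4\rho+1$ indices $i_u$ independently with probabilities $d_i/\tau$, and set
$$N_{uv}=\frac{\operatorname{sgn}(M_{i_ui_u})\,M_{i_ui_v}}{\sqrt{|M_{i_ui_u}M_{i_vi_v}|}}.$$
This matrix has unit diagonal and rank at most $\rho$. For $u\ne v$,
$$\mathbb E\min(N_{uv}^2,1)\le\tau^{-2}\sum_{i,j}\min(M_{ij}^2,d_id_j)\le Q/\tau^2 .$$
Each $u$ thus satisfies $\sum_{v\ne u}N_{uv}^2<1$ with probability at least $1/2$. Some outcome has $s>2\rho$ such indices.

Their principal submatrix $N'$ has trace $s$ and squared Frobenius norm at most $2s$. The inequality $(\operatorname{tr}N')^2\le\operatorname{rank}(N')\|N'\|_{\rm F}^2$ gives $s\le2\rho$, a contradiction. □

**Theorem 4.3.** *Let $n\ge4$, and suppose that $C_{ijkl}=\sum_{t=1}^\rho A^t_{ik}B^t_{jl}$ for $i\ne k$ and $j\ne l$, with arbitrary real matrices $A^t,B^t$. Then $\delta\le\omega_1\lesssim\sqrt{\rho n}\;\delta$.*

*Proof.* Symmetrizing $C$ at most doubles $\rho$, so we may assume that the representation holds for the symmetrized array. Fix a frame and an admissible triple $(a,b,y)$. For $f=(k,l)$, the matrix $D(\cdot,f)$ has entries $\sum_t(g_i^{\mathsf T}A^tg_k)(\tilde g_j^{\mathsf T}B^t\tilde g_l)$, so its rank is at most $\rho$. Define
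$$\nu_f=\inf\Big\{\nu>0:\sum_e\min(D_{ef}^2/\nu^2,1)\le m\Big\}.$$

If $\nu_f>0$, put $u_{ef}=\min(|D_{ef}|/\nu_f,1)$. Then $\sum_eu_{ef}^2=m$ by continuity, and $u_{ef}|D_{ef}|\ge\nu_fu_{ef}^2$. If $\nu_f=0$, put $u_{ef}=0$. Inequality (8), with the constant matrix $1/m$ in place of $a$, gives
$$\sum_fb_f\nu_f\lesssim\|D\|. \tag{15}$$

Put $\Delta=\sqrt{8\rho m}$. Apply Lemma 4.2 to $D(\cdot,f)/\nu$, and let $\nu$ decrease to $\nu_f$. We obtain
$$\sum_{e:\,|D_{ef}|\le\nu_f}y_{ef}|D_{ef}|\le\Delta b_f\nu_f,\qquad \sum_{e:\,|D_{ef}|>\nu_f}y_{ef}\le\Delta b_f .$$
The first group of entries contributes $O(\Delta)\|D\|$ to $|D|(y)$ by (15). The second does so by Lemma 3.4. Lemmas 3.1 and 3.2 finish the proof. □

### 4.2 Sharpness

Fix a frame. Let $w\ge0$ be an array on $I_1\times J_1\times I_2\times J_2$ whose sum over any one index, with the other three fixed, is at most 1. Define
$$z^0=\sum w_{ijkl}\;g_i\otimes\tilde g_j\otimes g_k\otimes\tilde g_l,\qquad z_{ijkl}=z^0_{ijkl}+z^0_{klij}.$$
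The following lemma is proved in the Appendix.

**Lemma 4.4.** *If $n\ge6(r+1)$, then $(\bar{\boldsymbol x},\bar{\boldsymbol y}+\theta z)\in R_r$, where*
$$\theta=\frac{2^{-16}\,m^4}{(r+1)\,n\,(n)_4}\gtrsim\frac1{rn}.$$

If $C$ vanishes whenever one of its indices lies in a primed set, then $\langle C,z\rangle=2\sum C_{ijkl}w_{ijkl}$. For such $C$, Lemma 4.4 gives
$$\omega_r\ge\theta\,\Big|\sum C_{ijkl}w_{ijkl}\Big|. \tag{16}$$

Let $K(n,r)$ be the supremum of $\omega_r/\delta$ over the instances of size $n$ that are not linearizable. Let $K_{\rm KB}(n)$ be the corresponding supremum of $\omega_1/\delta$ over Koopmans-Beckmann instances. We can now state the main result.

**Theorem 4.5.** *For $n\ge4$ and $1\le r<n$,*
$$\frac{n\log\log n}{r\log n}\ \lesssim\ K(n,r)\ \lesssim\ \frac{n\log(r\log n)}{r\log n}.$$
*In particular, $K(n,1)=\Theta(n\log\log n/\log n)$. Moreover, $K_{\rm KB}(n)=\Theta(\sqrt n)$.*

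*Proof.* The upper bounds are Theorems 4.1 and 4.3. The objective $x_{11}x_{22}$ has a nonzero second difference, so neither class of instances is empty, and both suprema are at least 1 by (4). For the lower bounds we may therefore assume that $n$ is large and that $n\ge6(r+1)$.

1. *General instances.* Form $W_0\subseteq I_1\times J_1\times I_2\times J_2$ by including each tuple independently with probability $1/(8m)$. Let $W$ consist of those tuples of $W_0$ that agree in three coordinates with no other tuple of $W_0$. Then $|W|\le m^3$ and $\mathbb E|W|\ge m^3/16$. So $|W|\ge m^3/32$ with probability at least $1/32$.

   For a permutation $\pi$, the number of tuples $(i,\pi(i),k,\pi(k))$ in $W_0$ is binomial with mean at most $m/8$. It reaches $t=\lceil2n\log n/\log\log n\rceil$ with probability at most
   $$(n/t)^t=\exp\big(-(2-o(1))\,n\log n\big).$$
   A union bound over the $n!$ permutations gives an outcome in which $|W|\ge m^3/32$ and all these counts are less than $t$.

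   Put $C_{ijkl}=C_{klij}=-1$ for $(i,j,k,l)\in W$, and set all other coefficients to zero. Then $-2t\le F\le0$ on permutations, so $\delta\le t$. Inequality (16) with $w=\mathbf 1_W$ gives $\omega_r\gtrsim n^2/r$.

2. *Koopmans-Beckmann instances.* Choose a $\pm1$ matrix on $I_1\times I_2$ whose sum over each submatrix has absolute value at most $2m^{3/2}$. Such a matrix exists: by Hoeffding's inequality, random signs fail with probability at most $4^m\cdot2\exp(-2m)<1$. Negating it if necessary, we may assume that at least half of its entries are $-1$.

   Extend it symmetrically, with zeros elsewhere, to a matrix $A$. Let $B$ be the adjacency matrix of the complete bipartite graph between $J_1$ and $J_2$, and let $c=0$. At any permutation, $F$ is twice the total of two submatrix sums, so $\delta\le8m^{3/2}$. Inequality (16) with $w_{ijkl}=\mathbf 1\{A_{ik}=-1\}/m$ gives $\omega_1\ge\theta m^3/2\gtrsim n^2$.

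In both cases $\delta>0$ by Theorem 4.1, and the ratios have the required orders. □

**Corollary 4.6.** *Let $n\ge4$ and $1\le r<n$. Put $K=U(n,r)$ for a general instance, or $K=\sqrt n$ for a Koopmans-Beckmann instance.*

1. *Let $\ell$ attain (4). A permutation minimizing $\ell$ has cost at most $\min_{R_r}F+O(K\delta)$. In particular, the level-$r$ bound is within $O(K\delta)$ of the optimum of Problem P.*
2. *The range of $F$ on $R_r$ is at most $O(K)$ times as long as its range on the permutations.*

*For $r=1$, the estimates for the error of the bound and for the range have the best possible order in both classes.*

*Proof.* We have $|F-\ell|\le\omega_r$ on $R_r$, and $\ell$ attains its extrema over $\boldsymbol X$ at permutations. Hence the permutation in part 1 costs at most $\min_{R_r}F+2\omega_r$. For the same reason, the two ranges in part 2 differ in length by at most $4\omega_r$. Now apply Theorems 4.1 and 4.3, noting that $\delta$ is at most half the length of the range on permutations.

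In the two examples of Theorem 4.5 with $r=1$, the range on permutations has length $O(t)$ and $O(n^{3/2})$, respectively. At the point of Lemma 4.4, the objective is $\Omega(n^2)$ below its average over the permutations. This proves the last statement. □

Two remarks are in order. First, for $n\ge4$ the theorem of [21] is the statement that the two ends of $\delta\le\omega_1\lesssim U(n,1)\delta$ force $\delta$ and $\omega_1$ to vanish together. Likewise, their description of the affine hull is the zero-range case of Corollary 4.6(2).

Second, negative data are not needed for the Koopmans-Beckmann lower bound. Adding 1 to the off-diagonal entries of $A$ and $B$ changes $F$ by a constant on $R_1$. It produces nonnegative flows and a metric with distances 1 and 2.

## 5 Conclusions and Future Research

The level-1 RLT form does more than detect linearizability. It estimates the distance from it within a worst-case factor of order $n\log\log n/\log n$, and of order $\sqrt n$ for Koopmans-Beckmann forms. For general instances, level $r$ improves the factor by order $r$ as long as $r$ is at most a fixed power of $\log n$.

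Three questions remain open. For larger $r$, the two bounds in Theorem 4.5 differ by a factor of order $\log(r\log n)/\log\log n$. For Koopmans-Beckmann forms, we have not determined the dependence on the level. Finally, we do not know the best dependence on $\rho$ in Theorem 4.3 when $\rho$ grows with $n$.

## 6 Appendix

*Proof of Lemma 4.4.* We construct a signed measure on permutations whose marginals on at most $s=r+1$ cells are nonnegative. The construction is modeled on matching polynomials [10]. The positivity argument adapts the ratio induction for independence polynomials (see [11, 18]). Put $\gamma=2^{-16}/(sn)$.

**The signed measure.** A *switch* is a tuple $o=(i,j,k,l;i',j',k',l')$ with
$$(i,j,k,l)\in I_1\times J_1\times I_2\times J_2,\qquad (i',j',k',l')\in I_1'\times J_1'\times I_2'\times J_2'.$$
It has weight $w_o=w_{ijkl}$, eight lines, and two *squares* $\{i,i'\}\times\{j,j'\}$ and $\{k,k'\}\times\{l,l'\}$. In each square, the diagonal containing the unprimed cell has sign $+1$ and the other diagonal has sign $-1$.

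If a permutation $\pi$ contains a diagonal of each square, let $\sigma_o(\pi)$ be the product of their signs. Otherwise let $\sigma_o(\pi)=0$. A *packing* is a possibly empty set of switches with pairwise disjoint sets of lines. Define
$$Y_S=\frac1{n!}\sum_{\pi\supseteq S}\ \sum_{O\text{ a packing}}\ \prod_{o\in O}\gamma w_o\sigma_o(\pi).$$
The line equations in (2) hold because they hold at each permutation.

Fix a matching $S$ with $|S|\le s$. Call $o$ *active* if each of its squares contains a cell of $S$, and no cell of $S$ outside the squares lies on a line of $o$. For an active switch, $S$ determines both diagonals and hence a sign $\sigma_o$. Let $\varphi_o\in\{0,1,2\}$ be the number of cells of these diagonals outside $S$, and put $\varphi(O)=\sum_{o\in O}\varphi_o$.

A packing containing an inactive switch contributes zero. Indeed, either no permutation containing $S$ contains the required diagonals, or the lines of some square are missed by $S$. In the second case, exchanging the diagonals of that square reverses the sign. Therefore
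$$n!\,Y_S=\sum_{O\text{ a packing of active switches}}(n-|S|-\varphi(O))!\ \prod_{o\in O}\gamma w_o\sigma_o. \tag{17}$$

If $|S|\le1$, no switch is active, so $Y_\emptyset=1$ and $\boldsymbol x=\bar{\boldsymbol x}$. If $S=\{e,f\}$, a packing has at most one active switch, and that switch has $\varphi_o=2$. Summing over the primed indices gives $\sum_{o\text{ active}}w_o\sigma_o=m^4z_{ef}$. Hence $\boldsymbol y=\bar{\boldsymbol y}+\theta z$. It remains to prove that (17) is nonnegative.

**Counting negative switches.** Call an active switch *negative* if $\sigma_o=-1$, and *positive* otherwise. We claim that for every line $v$,
$$\gamma\sum_{o\text{ negative},\ v\in o}w_o\,(2/n)^{\varphi_o}\le2^{-8}. \tag{18}$$

There are at most 36 patterns in which $S$ can meet the two squares. Fix a negative pattern, with $\varphi_o=\varphi$. The eight indices split into *units*: $4-\varphi$ cells of $S$, with at most $s$ choices each, and $2\varphi$ single indices, with at most $n$ choices each.

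In the square with the negative diagonal, the two unprimed indices lie in different units $U_1,U_2$. By the hypothesis on $w$, summing $w_o$ over either of these units, with all other units fixed, gives at most 1. Prescribing $v$ fixes one unit, and we sum over a different unit chosen from $U_1,U_2$. This removes two factors from the count $s^{4-\varphi}n^{2\varphi}$. When $\varphi=2$, one of $U_1,U_2$ is a single index, and we arrange that it is one of the two units removed.

The total weight for the pattern is thus at most $s^2$, $sn^2$ or $sn^3$ for $\varphi=0,1,2$, respectively. In each case it is at most $sn^{1+\varphi}$. The left side of (18) is therefore at most $144\gamma sn\le2^{-8}$.

**Positivity.** For a set $V$ of lines, let $h(V)$ be the number of rows in $V$ met by $S$. For integers $N\ge h(V)$, put
$$\Psi(V,N)=\sum_O(N-\varphi(O))!\prod_{o\in O}(-\gamma w_o),$$
where $O$ runs over the packings of negative switches whose lines lie in $V$. Each active switch contains at least two rows met by $S$. So $\varphi(O)\le h(V)$, and the factorials are defined.

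Call $(V,N)$ *safe* if $N\ge n/2+2h(V)$. For a safe pair and $v\in V$, with all sums over negative switches, we have
$$\Psi(V,N)=\Psi(V-v,N)-\gamma\sum_{v\in o\subseteq V}w_o\,\Psi(V-o,N-\varphi_o), \tag{19}$$
$$\Psi(V,N)=N\,\Psi(V,N-1)+\gamma\sum_{o\subseteq V}\varphi_ow_o\,\Psi(V-o,N-1-\varphi_o). \tag{20}$$
Identity (19) separates the packings that use $v$. Identity (20) follows from $(N-\varphi)!=(N-\varphi)(N-1-\varphi)!$.

We show by induction on $|V|$ that every safe pair satisfies
$$\Psi(V,N)>0,\qquad \Psi(V,N)\ge\tfrac12\Psi(V-v,N)\ \ (v\in V),\qquad \Psi(V,N-1)\le\tfrac2n\Psi(V,N). \tag{21}$$
This is clear for $V=\emptyset$. If $(V,N)$ is safe, then so is $(V',N)$ for every $V'\subseteq V$. So is $(V-o,N-t)$ for every negative $o\subseteq V$ and $0\le t\le4$. For $v\in o$, the induction hypothesis gives
$$\Psi(V-o,N-\varphi_o)\le(2/n)^{\varphi_o}\,\Psi(V-o,N)\le2^7(2/n)^{\varphi_o}\,\Psi(V-v,N).$$
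Together with (18) and (19), this proves the first two assertions of (21). The sum in (20) is nonnegative by induction, which proves the third.

Finally, group the terms of (17) by the packing $O_+$ formed by their positive switches. Each group equals
$$\Psi\big(V,\ n-|S|-\varphi(O_+)\big)\prod_{o\in O_+}\gamma w_o,$$
where $V$ is the set of lines not used by $O_+$. We have $\varphi(O_+)+2h(V)\le2s$ and $n\ge6s$, so this pair is safe. Hence $Y_S\ge0$. □
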